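# Exact excess risk trade-offs for synthetic oversampling with and without the majority class

Claude

*Autonomous unpublished manuscript*

**Abstract.** A synthetic minority sample is usually generated once and then passed to whichever learner the user prefers. Ahmad, Kalan, Portier and Stupfler (2025) bound the excess balanced risk of two such learners: empirical risk minimization (ERM) with Lipschitz losses, and a kernel smoothing classifier. Their two bounds call for different amounts of smoothing. We determine, up to constant factors, how well a single oversampler can serve both learners when the densities are twice differentiable and the imbalance is strong. The answer depends on whether the oversampler looks at the majority class. Suppose that ERM must keep its parametric rate. An oversampler that uses only the minority sample can then make the kernel classifier minimax optimal if and only if the dimension is at most 2. One that uses both samples can do so if and only if the dimension is at most 4. From dimension 7 on, no oversampler makes the kernel classifier uniformly consistent.

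## 1 Introduction

In imbalanced classification one observes $n$ minority points and $n_0\gg n$ majority points in $\mathbb R^d$. Synthetic oversampling produces $n_0$ artificial minority points, so that a standard learner can be run on a balanced data set. Its appeal is that the oversampler need not know the learner, and the learner need not know that the data are synthetic.

Ahmad et al. (2025) study two learners in this pipeline. Suppose that the synthetic points are drawn from a kernel density estimate with bandwidth $w$, a method called KDEO. Their Corollary 4 bounds the excess risk of ERM over a small Lipschitz class by a multiple of $n^{-1/2}+w$. Their Theorem 6 treats a kernel smoothing classifier, and that bound contains the term $(nw^d)^{-1/2}$. The first bound is parametric only if $w\lesssim n^{-1/2}$, and then the second does not vanish for any $d\ge2$.

We ask how far this pair of guarantees can be improved when any oversampler is allowed. We call an oversampler *blind* if it does not use the majority points. SMOTE (Chawla et al., 2002), KDEO and every generative model fitted to the minority class are blind. Borderline-SMOTE (Han et al., 2005) and ADASYN (He et al., 2008) are not. We make three contributions.

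• **Lower bounds for every oversampler.** Suppose that ERM has excess risk $O(w^3)$, even just over classes with two elements, and put $\kappa=(nw^d\log n)^{-1/2}$. In the main range of parameters, the kernel classifier then has worst-case excess risk at least of order $\kappa^2$. If the oversampler is blind, the lower bound rises to $\kappa/\log n$.

• **Two oversamplers that attain these bounds.** They lower the bias term $w$ of Ahmad et al. to $w^3$. They also lower the variance term $(nw^d)^{-1/2}$, to $\kappa/\log n$ and to $\kappa^2$ respectively. The second one reads only one bit per small cube from the majority sample.

• **A polynomial gain from using the majority class.** If $n_0\ge n^{5/3}$ and ERM must keep the rate $n^{-1/2}$, the best possible excess risk of the kernel classifier has the following order.

| $d$ | Minimax rate | Best blind oversampler | Best oversampler |
|---|---|---|---|
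| $1,2$ | $n^{-2/(d+4)}$ | $n^{-2/(d+4)}$ | $n^{-2/(d+4)}$ |
| $3$ | $n^{-2/7}$ | $n^{-1/4}(\log n)^{-3/2}$ | $n^{-2/7}$ |
| $4$ | $n^{-1/4}$ | $n^{-1/6}(\log n)^{-3/2}$ | $n^{-1/4}$ |
| $5$ | $n^{-2/9}$ | $n^{-1/12}(\log n)^{-3/2}$ | $n^{-1/6}(\log n)^{-1}$ |
| $\ge7$ | $n^{-2/(d+4)}$ | $1$ | $1$ |

For $d=6$ we prove the lower bound $(\log n)^{-2}$, but we do not find the exact order.

**Related Work.** Sakho et al. (2024) show that SMOTE with its default parameter asymptotically copies the data. Xia and Klusowski (2026) bound the excess risk for a general generator through its total variation or $\chi^2$ distance to the minority law. Ma et al. (2026) prove minimax lower bounds for score-based criteria such as balanced accuracy. We know of no earlier lower bound that couples two learners and holds for all oversamplers, and of no earlier separation in rates between blind and general oversamplers.

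The closest earlier idea is the plug-in property of Bickel and Ritov (2003). They show that a rate-optimal nonparametric estimator cannot also estimate the means of all bounded functions efficiently, although it can do so for smaller classes; see also Giné and Nickl (2008). Low (1995) and Derumigny and Schmidt-Hieber (2023a,b) prove that small bias forces stochastic error. These works concern estimation error, which does not determine the rates above (Remark 2).

Our lower bound starts from the hypercube of Assouad (1983). Its use of the largest likelihood ratio is akin to Lemma 3.2 of Derumigny and Schmidt-Hieber (2023b). Our second oversampler uses a mean-preserving spread to steer a threshold decision, a device familiar from Bayesian persuasion (Kamenica and Gentzkow, 2011). The unconstrained rate $n^{-2/(d+4)}$ is classical (Yang, 1999).

**Outline.** Section 2 defines the model and the two criteria. Section 3 states the results and gives the constructions. All proofs are in the Appendix.

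## 2 Problem setting

### 2.1 Background

We condition on the class sizes $n_1=n$ and $n_0\ge n$. The samples $\{X_{1i}\}_{i\le n}$ and $\{X_{0i}\}_{i\le n_0}$ are independent, and i.i.d. with densities $f_1$ and $f_0$. Expectation under $f_y$ is written $\mathbb E_y$.

**Assumption 1.** Both densities belong to the class $\mathcal H$ of $C^2$ densities on $I=[0,1]^d$ with values in $[1/2,3/2]$ whose first and second partial derivatives are bounded by 1 in absolute value.

**Assumption 2.** The kernel $K$ is a square-integrable density that is supported on the unit ball and even in each coordinate.

These assumptions hold throughout. They imply Assumptions 1, 6 and 7 of Ahmad et al. (2025). Densities are extended by zero outside $I$.

The balanced risk, or AM-risk, of $g:I\to\{0,1\}$ is $R(g)=\frac12\mathbb P_1(g=0)+\frac12\mathbb P_0(g=1)$. Put $D=f_1-f_0$. The risk is minimized by $g^\star=1_{\{D>0\}}$, and

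$$R(g)-R(g^\star)=\frac12\int_I|D|\,1_{\{g\ne g^\star\}}.\tag{1}$$

For a real-valued $g$ and a loss $\ell$, let $R^\ell(g)=\frac12\mathbb E_1\ell(g(X))+\frac12\mathbb E_0\ell(-g(X))$. We set

$$h=n^{-1/(d+4)},\qquad s=n_0^{-1/(d+4)},\qquad K_s=s^{-d}K(\cdot/s).$$

Lebesgue measure is $\lambda$. Positive constants $c,C$ may change from line to line. They depend only on $d$, $K$ and the fixed parameters of the statement at hand. All statements hold for $n$ above such a constant.

### 2.2 Oversampling techniques

An *oversampler* is any randomized map from the two samples to points $X_1^*,\dots,X_{n_0}^*\in\mathbb R^d$. These points need not be conditionally independent, and they may include the original minority points. The oversampler is *blind* if it does not use the $X_{0i}$. We write $\mu^*(G)=n_0^{-1}\sum_iG(X_i^*)$.

**Empirical risk minimization.** Given a class $\mathcal G$, which the oversampler does not know, let

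$$\hat g_{\mathcal G}\in\operatorname*{argmin}_{g\in\mathcal G}\ \sum_{i=1}^{n_0}\big\{\ell(g(X_i^*))+\ell(-g(X_{0i}))\big\}.$$

With the hinge loss $\ell(t)=(1-t)_+$, define

$$\Delta_{\rm ERM}=\sup_{f_0,f_1\in\mathcal H}\ \sup_{\mathcal G}\ \mathbb E\Big[R^\ell(\hat g_{\mathcal G})-\min_{g\in\mathcal G}R^\ell(g)\Big],$$

where $\mathcal G$ ranges over classes of *two* 1-Lipschitz functions from $\mathbb R^d$ to $[-3,3]$. Using such small classes strengthens the lower bounds. The upper bounds also cover larger classes and other losses.

**Kernel smoothing.** Let

$$\hat f_1^*(x)=\frac1{n_0}\sum_iK_s(x-X_i^*),\qquad \hat f_0(x)=\frac1{n_0}\sum_iK_s(x-X_{0i}),\qquad \hat g^*=1_{\{\hat f_1^*>\hat f_0\}}.$$

This is the classifier in Theorem 6 of Ahmad et al. (2025), with the bandwidth $s$ that they recommend for twice differentiable densities. Define

$$\Delta_{\rm KS}=\sup_{f_0,f_1\in\mathcal H}\mathbb E\big[R(\hat g^*)-R(g^\star)\big].$$

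## 3 Main results

### 3.1 Lower bounds for arbitrary oversamplers

Our first result holds at every level of imbalance.

**Theorem 1.** *Let $b>0$, and set*

$$N=n\max(b^{1/3},s)^d,\qquad \kappa=\frac1{\sqrt{N\log n}+\log n}.$$

*Every oversampler with $\Delta_{\rm ERM}\le b$ has the following properties.*

*(i) $\Delta_{\rm KS}\ge c\,(h^2+\kappa^2)$.*

*(ii) If it is blind, then $\Delta_{\rm KS}\ge c\,\kappa/\log(1/\kappa)$.*

*(iii) If $N\le n^{-\eta}$ for a fixed $\eta>0$, then $\Delta_{\rm KS}\ge c$.*

**Remark 1.** The proof uses the densities only on $[1/8,7/8]^d$. Its uniform base density can be replaced by a smooth compactly supported density that equals 1 on that cube. The lower bounds therefore also apply to a bounded family of densities satisfying Assumption 5 of Ahmad et al. (2025).

### 3.2 Concentration and excess risk bounds for two optimal oversamplers

Fix an exponent $\gamma$ such that

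$$\frac3{d+4}<\gamma<\frac3d,\qquad \gamma\le\frac12.\tag{2}$$

This forces $d\ge3$. We build two oversamplers with $\Delta_{\rm ERM}=O(n^{-\gamma})$.

The plan is as follows. A pilot density estimate at scale $h$ suits the kernel classifier, but it is too biased for ERM. We correct it with a nonnegative measure of small mass and collapse that measure onto a few atoms, which the kernel classifier barely sees. The mass of the correction must be removed from the pilot. The two oversamplers differ only in where they remove it.

**Scales.** Put

$$w=n^{-\gamma/3},\qquad \tau=\min\big(h,\;wh^{-3/(2d)}\big),\qquad v=w^{4/5}\tau^{1/5}.$$

Round $w\le v\le\tau\le h$ down to powers of $1/2$, keeping their names. Dyadic cubes of side $w$, $v$ and $\tau$ are called *cells*, *blocks* and *tiles*. By (2), the quantities $N=nw^d$, $h/w$ and $v/w$ grow like positive powers of $n$. Fix an integer $k\ge2$ such that $(v/w)^{dk/2}\ge n^6$ for large $n$, and set

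$$t=\frac1{4^dk}\sqrt{\frac{\log n}N},\qquad a=\frac4{tN}\asymp\frac1{\sqrt{N\log n}},\qquad p=12a.$$

**Step 1: the pilot.** In $L^2[0,1]$, the pair $(1-x,\,x)$ is biorthogonal to the pair $(4-6x,\,6x-2)$. Transport their tensor products to a cube $S$ and extend them by zero. This gives functions $e_{S,l}$ and $\phi_{S,l}$, indexed by $l\in\{0,1\}^d$, with

$$e_{S,l}\ge0,\qquad\sum_le_{S,l}=1_S,\qquad|\phi_{S,l}|\le4^d,\qquad\int\phi_{S,l}=\lambda(S).$$

Summing over the dyadic cubes of side $r$, define

$$\Pi_rf=\sum_{S,l}e_{S,l}\;r^{-d}\!\int f\phi_{S,l}.$$

This is the orthogonal projection onto the functions that are multi-affine on each such cube. Let $\tilde f_1$ be $\Pi_h$ applied to the empirical measure of the first $\lceil n/2\rceil$ minority points. Define $\tilde f_0$ in the same way from the majority sample.

**Step 2: the correction.** Draw $M\sim\mathrm{Poisson}(n/4)$ and let $\mathcal X$ consist of the next $M$ minority points. Put $\pi=\frac4n\sum_{X\in\mathcal X}\delta_X$. For cells $S$, define

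$$Z_{S,l}=\exp\Big(-\frac{tn}4\int\tilde f_1\phi_{S,l}\Big)\prod_{X\in\mathcal X}\big(1+t\phi_{S,l}(X)\big),\qquad Z=\sum_{S,l}Z_{S,l}\,e_{S,l}\ge0.$$

Write $\langle\cdot\rangle_B$ for the Lebesgue average over a block $B$, and set $\delta_B=\pi(B)v^{-d}-\langle\tilde f_1\rangle_B$. On $B$, let

$$\sigma=3a+a\big(Z-\langle Z\rangle_B\big)+\delta_B.$$

Call $B$ *regular* if $\langle Z\rangle_B\le2$ and $|\delta_B|\le a$. On a regular block, $\sigma\ge0$ and $\langle\sigma\rangle_B\le4a$. Let $\sigma^\circ$ equal $\sigma$ on regular blocks and zero elsewhere.

For each tile $T$, put $\alpha_T=\int_T\sigma^\circ$. Independently over tiles, draw one point $z_T\in T$ with density proportional to $\sigma^\circ$, chosen arbitrarily if $\alpha_T=0$.

**Step 3: the mask.** Draw an independent uniform point $U_T$ in each tile. For $x\in T$, let $V_T(x)=(2\operatorname{dist}(x,U_T)/\tau)^d$, where dist is the sup-norm distance on $T$ with opposite faces identified. Thus $V_T(x)$ is uniform on $[0,1]$ when either $x$ or $U_T$ is fixed and the other is uniform.

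The *blind version* uses, on every tile,

$$\xi=\frac{1_{\{V_T\ge p\}}}{V_T\log(1/p)}.$$

The *majority-aware version* calls a tile *safe* if $\tilde f_1-\tilde f_0>6a+3dh$ at its center. It uses

$$\xi=1\ \text{ on safe tiles},\qquad \xi=p^{-1}1_{\{V_T\le p\}}\ \text{ on the other tiles}.$$

In every case $0\le3a\xi\le1/4$, the average of $\xi$ over each tile is 1, and the expectation of $\xi(x)$ over $U_T$ is 1.

**Step 4: sampling.** Let

$$\nu=(\tilde f_1-3a\xi)\,\lambda+\sum_T\alpha_T\delta_{z_T}.$$

The construction *succeeds* if $n/8\le M\le\lfloor n/2\rfloor$, $\tilde f_1\ge1/4$ on $I$, and all blocks are regular. In that case $\nu\ge0$ and

$$\nu(T)=\pi(T)\quad\text{for every tile }T.\tag{3}$$

On success let $\hat P=\nu/\nu(I)$. Otherwise let $\hat P$ be uniform on $I$. Draw $X_1^*,\dots,X_{n_0}^*$ independently from $\hat P$.

To state the guarantees, let $\varepsilon_i$ be independent uniform signs and define

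$$\mathcal R_m(\mathcal F)=\sup_P\ \mathbb E\sup_{G\in\mathcal F}\Big|\frac1m\sum_{i=1}^m\varepsilon_iG(X_i)\Big|,$$

where the $X_i$ are i.i.d. from a law $P$ on $I$. Let $H_n(\mathcal F)$ be the logarithm of the smallest size of a $1/n$-net of $\mathcal F$ for the sup norm on $I$, with centers in $\mathcal F$.

**Theorem 2.** *Assume (2). For both versions, and for every separable class $\mathcal F$ of 1-Lipschitz functions from $I$ to $[-1,1]$,*

$$\mathbb E\sup_{G\in\mathcal F}\big|\mu^*(G)-\mathbb E_1G\big|\le C\Big(\mathcal R_n(\mathcal F)+n^{-\gamma}+h^{1/4}\sqrt{H_n(\mathcal F)/n}\Big).$$

*The same bound holds for the expected excess risk of $\hat g_{\mathcal G}$ when $\mathcal F=\ell(\mathcal G)\cup\ell(-\mathcal G)$. In particular, $\Delta_{\rm ERM}\le Cn^{-\gamma}$.*

For logistic regression, or for a fixed network architecture, with bounded weights, $H_n(\mathcal F)=O(\log n)$. The last term is then $o(n^{-1/2})$.

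**Theorem 3.** *Assume (2) and $n_0\ge n^{5/3}$. Then*

$$\Delta_{\rm KS}\le\frac C{\sqrt N\,(\log n)^{3/2}}\quad\text{for the blind version},$$

$$\Delta_{\rm KS}\le C\Big(h^2+\frac1{N\log n}\Big)\quad\text{for the majority-aware version}.$$

### 3.3 The exact trade-off

Let $\Phi(b)$ be the infimum of $\Delta_{\rm KS}$ over all oversamplers with $\Delta_{\rm ERM}\le b$. Let $\Phi_{\rm blind}(b)$ be the same infimum over blind oversamplers.

**Corollary 4.** *Fix $\gamma\in(0,1/2]$ and a sufficiently large constant $A$. Let $b=An^{-\gamma}$ and $n_0\ge n^{5/3}$. Up to constant factors, the two infima are as follows.*

| Range | $\Phi_{\rm blind}(b)$ | $\Phi(b)$ |
|---|---|---|
| $\gamma\le\frac3{d+4}$ | $n^{-2/(d+4)}$ | $n^{-2/(d+4)}$ |
| $\frac3{d+4}<\gamma<\frac3d$ | $n^{-(3-d\gamma)/6}(\log n)^{-3/2}$ | $n^{-2/(d+4)}+n^{-(3-d\gamma)/3}(\log n)^{-1}$ |
| $\gamma>\frac3d$ | $1$ | $1$ |

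*If $\gamma=3/d$, both infima are at least $c(\log n)^{-2}$.*

The table in the Introduction is the case $\gamma=1/2$.

**Remark 2 (Comparison with $L^1$ bounds).** Theorem 5 of Ahmad et al. (2025) bounds the excess risk by the $L^1$ errors of the two density estimates. In the middle range of Corollary 4, inequality (9) below shows that every oversampler with $\Delta_{\rm ERM}\le b$ has worst-case error $\mathbb E\|\hat f_1^*-f_1\|_1\ge c(N\log n)^{-1/2}$. Neither optimal rate can therefore be obtained from that inequality. The majority-aware oversampler pays only the square of this error on top of the minimax rate, and it needs no margin condition to do so.

**Remark 3 (Tuning the learner).** The obstruction concerns a learner tuned to the size of the balanced data set. If $s$ is replaced by $h$, resampling the minority points with replacement gives both optimal rates, by the usual bias and variance bounds. Corollary 4 shows when a better oversampler can substitute for this retuning while ERM keeps its parametric rate: only for $d\le2$ if it is blind, and only for $d\le4$ in general.

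**Remark 4 (Scope).** The constructions are designed to identify rates, and their constants are large. We do not determine the exact order when $\gamma=3/d$, or for all $n_0<n^{5/3}$. Theorem 1 still applies in those cases.

# Appendix

## A Auxiliary results

We use the inequalities of Bernstein and Hoeffding, symmetrization, and two further standard facts. First, a Poisson process $\mathcal X$ with finite intensity measure $\Lambda$ has independent restrictions to disjoint sets, and for bounded $\varphi$,

$$\mathbb E\prod_{X\in\mathcal X}(1+\varphi(X))=\exp\int\varphi\,d\Lambda.\tag{4}$$

Second, for independent centered variables $Y_1,\dots,Y_m$ and $k\ge2$, the Marcinkiewicz–Zygmund inequality gives

$$\mathbb E\Big|\frac1m\sum_iY_i\Big|^k\le C_k\,m^{-k/2}\max_i\mathbb E|Y_i|^k.\tag{5}$$

**Lemma 1.** *Let $\theta_1,\dots,\theta_J$ be independent signs with means $m_j$. For real numbers $q_j$ and $z>0$,*

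$$\mathbb P\Big(\sum_j\theta_jq_j\ge z\Big)\le\frac12+\frac1z\sum_j|m_jq_j|.$$

*Proof.* Couple the $\theta_j$ with independent uniform signs $\theta_j'$ so that $\mathbb E|\theta_j-\theta_j'|=|m_j|$. By symmetry, $\mathbb P(\sum_j\theta_j'q_j>0)\le1/2$. Now apply Markov's inequality to $\sum_j|\theta_j-\theta_j'||q_j|$. ∎

**Lemma 2.** *(a) Let $f\in\mathcal H$ and let $r$ be a power of $1/2$. Then $\|\Pi_rf-f\|_\infty\le Cr^2$. If $\varphi$ is 1-Lipschitz on each dyadic cube of side $r$, then $|\int\varphi\,(\Pi_rf-f)|\le Cr^3$.*

*(b) We have $\mathbb E\|\tilde f_1-f_1\|_1\le Ch^2$. The event*

$$\Omega_0=\{\|\tilde f_y-f_y\|_\infty\le h^2\log n\ \text{ for }y=0,1\}$$

*has probability $1-O(1/n)$. On $\Omega_0$, the function $f_1-\tilde f_1$ is $(Ch\log n)$-Lipschitz on each dyadic cube of side $h$.*

*Proof.* (a) On each cube, $\Pi_r$ has norm at most $4^d$ on $L^\infty$ and fixes affine functions. Taylor's formula gives the first bound. The second follows because $\Pi_rf-f$ has integral zero on each cube.

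(b) We have $\mathbb E\tilde f_y=\Pi_hf_y$. Each coefficient of $\tilde f_y$ is an average of at least $n/2$ i.i.d. terms whose size and variance are at most $Ch^{-d}$. Its variance is therefore at most $C/(nh^d)\le Ch^4$. Together with (a), this gives the $L^1$ bound.

By Bernstein's inequality, a coefficient deviates from its mean by more than $\frac12h^2\log n$ with probability at most $2e^{-c\log^2n}$. A union bound and (a) give the probability of $\Omega_0$.

Finally, let $L$ be the affine Taylor polynomial of $f_1$ at the center of a cube of side $h$. On $\Omega_0$, the multi-affine function $\tilde f_1-L$ is bounded by $Ch^2\log n$ on this cube, so its gradient is bounded by $Ch\log n$. The gradient of $f_1-L$ is bounded by $Ch$. ∎

**Lemma 3.** *Under (2),*

$$\frac{h^2}a\le C\sqrt{\log n}\,\Big(\frac wh\Big)^{3/2},\qquad a^2\tau^{d+2}\le\frac{Ch^{1/2}}n.$$

*If also $n_0\ge n^{5/3}$, then $(s/\tau)^d\le C(h^2+a^2)$.*

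*Proof.* Rounding affects only constants, so we ignore it. The first bound follows from $Nh^4=(w/h)^d$ and $d\ge3$. The second follows from $a^2w^d\le C/n$, $\tau^d\le w^dh^{-3/2}$ and $\tau\le h$.

For the third, note that $s\le h^{5/3}$. If $\tau=h$, then $(s/\tau)^d\le h^{2d/3}\le h^2$. This case always occurs when $d=3$, because then $w\ge n^{-1/6}=h^{7/6}$. If $\tau<h$, we therefore have $d\ge4$, and

$$(s/\tau)^d=\frac{ns^dh^{3/2}}N\le\frac{h^{2d/3-5/2}}N\le\frac{h^{1/6}}N\le Ca^2.\qquad∎$$

## B Proof of Theorem 1

Write $\Delta=\Delta_{\rm KS}$ and $q=\hat f_1^*$.

**Step 1: a family of distributions.** Let $W=[1/4,1/2]^d$ and $W'=[0.3,0.4]^d$. Fix three smooth functions:

- a nonzero $\psi$ supported in $(0,1)^d$ with $\int\psi=0$, such that $\psi$, $\|\nabla\psi\|_2$ and all second partial derivatives are bounded by 1 in absolute value;
- a function $\chi$ supported in $(1/8,7/8)^d$ with $\int\chi=0$ and $\chi=1$ on $W$;
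- a function $\zeta$ supported in $W$ with $0\le\zeta\le1$ and $\zeta=1$ on $W'$.

For small $u>0$, pack $J\asymp u^{-d}$ disjoint cubes $x_j+(0,u)^d$ into $W'$, and let $\psi_j=\psi((\cdot-x_j)/u)$. For $\theta\in\{-1,1\}^J$, set

$$\Psi_\theta=\sum_j\theta_j\psi_j,\qquad f_1=1+u^2\Psi_\theta,\qquad f_0=1-\epsilon\chi.$$

There are constants $\epsilon_0,c_0\in(0,1/2)$, depending only on $d$, such that both densities lie in $\mathcal H$ for $0\le\epsilon\le\epsilon_0$, and $\int f_1\Psi_\theta\ge c_0u^2$.

Let $\theta$ be uniformly distributed. Probabilities below include this randomness. The likelihood factorizes over the cubes, and $f_0$ does not depend on $\theta$. Hence, given both samples and the synthetic points, the $\theta_j$ are independent with means

$$m_j=\tanh L_j,\qquad L_j=\sum_{i=1}^n\operatorname{artanh}\big(u^2\psi_j(X_{1i})\big).$$

In particular $|m_j|\le|L_j|$. Given $\theta$, the summands of $L_j$ are independent and bounded by $2u^2$. Since $\int\psi_j=0$,

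$$|\mathbb E[L_j\mid\theta]|+\operatorname{Var}(L_j\mid\theta)\le Cnu^{d+4}.\tag{6}$$

**Step 2: the bound $\Delta\ge ch^2$.** Take $\epsilon=0$ and $u=c'h$, with $c'$ so small that (6) gives $\mathbb E|m_j|\le1/2$. At a point where $\psi_j\ne0$, any classifier differs from $g^\star$ with conditional probability at least $(1-|m_j|)/2$. By (1),

$$\Delta\ge\frac18\sum_ju^2\|\psi_j\|_1\ge ch^2.\tag{7}$$

If $\max(b^{1/3},s)>h$, then $N>h^{-4}$ and $\kappa\le h^2$, so (7) proves the theorem. Assume from now on that $\max(b^{1/3},s)\le h$.

For (i) and (ii), we may enlarge $b$ so that $N\ge1$, which changes $\kappa$ by a factor of at most 2. For (iii), we enlarge $b$ so that $N=n^{-\eta}$, and we redefine $\kappa=1$. In all cases we now take

$$u=C_0\max(b^{1/3},s)\le C_0h,$$

where the large constant $C_0$ is chosen in the next step.

**Step 3: what the ERM guarantee implies.** Fix $\theta$ and $\epsilon\in[0,\epsilon_0]$. Let $G$ be 1-Lipschitz with $|G|\le1/2$, and let $0<z\le1/2$. Consider the two classes

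$$\mathcal G_\pm=\{G-2,\ \ \mathbb E_1G\pm z-2\},$$

whose second elements are constant functions. All these functions take values in $[-3,-1]$, so $\ell(g)=1-g$ and $\ell(-g)=0$. Thus ERM selects the function with the larger value of $\mu^*(g)$, and a wrong selection costs $z/2$. It follows that

$$\mathbb P\big(|\mu^*(G)-\mathbb E_1G|>z\mid\theta\big)\le4b/z.$$

Take $z=400b$ and $G=K_s*\varphi$, where $\varphi$ is either $u\Psi_\theta$ or a small constant multiple of $\zeta$. Both choices are admissible. Since $K$ is even, $\mu^*(G)=\int q\varphi$ and $\mathbb E_1G=\int(K_s*f_1)\varphi$. Moreover $|K_s*f_1-f_1|\le Cs^2$ on $W$.

Choose $C_0$ so large that $Cs^2+400b/u\le c_0u^2/2$. Then each of the following inequalities holds with probability at least $0.99$:

$$\int q\Psi_\theta\ge\frac{c_0u^2}2,\qquad\qquad\int(q-1)\zeta\le Cu^2.\tag{8}$$

**Step 4: synthetic mass must be missing somewhere.** We claim that $\max_j|m_j|\le Cu^2/\kappa$ with probability at least $0.99$.

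In cases (i) and (ii) we have $J\le n$. Since $u\le C_0h$, we also have $nu^{d+4}\le Cu^2\sqrt N$. By (6), Bernstein's inequality and a union bound, $\max_j|L_j|\le Cu^2(\sqrt{N\log n}+\log n)$ with the required probability.

In case (iii), fix an integer $k_0>1+1/\eta$. The probability that some cube contains at least $k_0$ minority points is at most $J(CN)^{k_0}=O(n^{1+\eta-k_0\eta})=o(1)$. Otherwise $\max_j|L_j|\le2k_0u^2$. This proves the claim.

Let $q_j=\int q\psi_j=\int(q-1)\psi_j$, so that $\sum_j|q_j|\le\int_{W'}|q-1|$. Let $F$ be the event

$$\max_j|m_j|\int_{W'}|q-1|\ge\frac{c_0u^2}8.$$

It is determined by the samples and the synthetic points. Outside $F$, Lemma 1 shows that the first inequality in (8) has conditional probability at most $3/4$. Hence $0.99\le\mathbb P(F)+\frac34(1-\mathbb P(F))$, that is, $\mathbb P(F)\ge0.96$. With the claim, this gives

$$\mathbb P\Big(\int_{W'}|q-1|\ge c\kappa\Big)\ge0.95.\tag{9}$$

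Next,

$$\int_{W'}|q-1|\le\int\zeta|q-1|\le\int\zeta(q-1)+2\int_W(1-q)_+.$$

Combining this with (9), the second inequality in (8), and $u^2\le C\Delta$, we obtain for every $\epsilon\in[0,\epsilon_0]$

$$\kappa\le C\Delta+C\,\mathbb E\int_W(1-q)_+.\tag{10}$$

**Step 5: the cost of the missing mass.** Let $2u^2\le\epsilon\le\epsilon_0$. On $W$ we have $D\ge\epsilon/2$, so (1) gives

$$\mathbb E\,\lambda(W\cap\{q\le\hat f_0\})\le4\Delta/\epsilon.$$

The usual bias and variance bounds, followed by (7), give

$$\mathbb E\int_W|\hat f_0-f_0|\le C\big(s^2+(n_0s^d)^{-1/2}\big)\le Ch^2\le C\Delta.$$

At a point of $W$ where $q\le1-2\epsilon=f_0-\epsilon$, either $q\le\hat f_0$ or $|\hat f_0-f_0|\ge\epsilon$. Therefore

$$\mathbb E\,\lambda\big(W\cap\{1-q\ge2\epsilon\}\big)\le C\Delta/\epsilon.\tag{11}$$

For an arbitrary oversampler, choose $\epsilon=\epsilon_0\sqrt\Delta$. This is admissible because $ch^2\le\Delta\le1$. Since $(1-q)_+\le1$, inequality (11) yields

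$$\mathbb E\int_W(1-q)_+\le2\epsilon+C\Delta/\epsilon\le C\sqrt\Delta.$$

By (10), $\kappa\le C\sqrt\Delta$. Together with (7), this proves (i) and (iii).

For a blind oversampler, the law of $q$ does not depend on $\epsilon$. So (11) holds for this one law and all admissible $\epsilon$. Using monotonicity when $z>2\epsilon_0$, we get $\mathbb E\lambda(W\cap\{1-q\ge z\})\le C\Delta/z$ for all $z\in[4u^2,1]$. Let $z_0=\max(4u^2,\Delta)$, so that $\Delta\le z_0\le C\Delta$. Then

$$\mathbb E\int_W(1-q)_+\le z_0+\int_{z_0}^1\frac{C\Delta}z\,dz\le C\Delta\log(e/\Delta).$$

By (i), $\log(e/\Delta)\le C\log(1/\kappa)$. Now (10) proves (ii). ∎

## C Proof of Theorem 2

For the analysis, extend the minority sample to an infinite i.i.d. sequence. This does not change the output, because the construction fails when $M>\lfloor n/2\rfloor$. Then $\mathcal X$ is a Poisson process with intensity $\frac n4f_1$, independent of the pilots. Let $\mathbb P'$ and $\mathbb E'$ denote probability and expectation given the two pilots.

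**Lemma 4.** *On $\Omega_0$, the following hold.*

*(a) The construction succeeds with $\mathbb P'$-probability $1-O(1/n)$.*

*(b) If $|\varphi|\le2$ and $\varphi$ is 1-Lipschitz on each tile, then $|\mathbb E'\nu(\varphi)-\int\varphi f_1|\le Cw^3$.*

*Proof.* Put $r=f_1-\tilde f_1$. For cells $S$, let $r_{S,l}=w^{-d}\int r\phi_{S,l}$. By (4) and the identity $tN/4=1/a$,

$$\mathbb E'Z_{S,l}=\exp(r_{S,l}/a).$$

By Lemma 3 and the definition of $\Omega_0$,

$$\bar y:=\max_{S,l}|r_{S,l}|/a\le C(\log n)^{3/2}(w/h)^{3/2}=o(1).\tag{12}$$

(a) For $|kx|\le1$ we have $(1+x)^k\le1+kx+k^2x^2$. Applying (4) again gives

$$\mathbb E'Z_{S,l}^k\le\exp\big(k\bar y+16^dk^2t^2N\big)=e^{k\bar y}n.$$

The variable $\langle Z\rangle_B$ is the average of the $(v/w)^d$ variables $2^{-d}\sum_lZ_{S,l}$, one for each cell $S\subset B$. These are independent under $\mathbb P'$, with means at most $e^{\bar y}\le3/2$. By (5) and the choice of $k$,

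$$\mathbb E'\big|\langle Z\rangle_B-\mathbb E'\langle Z\rangle_B\big|^k\le Cn^{-5}.$$

Hence $\mathbb P'(\langle Z\rangle_B>2)\le Cn^{-5}$.

Next, $|\mathbb E'\delta_B|=|\langle r\rangle_B|\le h^2\log n\le a/2$. Bernstein's inequality for a Poisson variable gives

$$\mathbb P'(|\delta_B|>a)\le2\exp(-cnv^da^2)\le2\exp\big(-c(v/w)^d/\log n\big)\le Cn^{-5}.$$

There are at most $n$ blocks. The condition on $M$ fails with exponentially small probability, and $\tilde f_1\ge1/4$ holds on $\Omega_0$. This proves (a).

(b) The second moments of $\langle Z\rangle_B$ and $\delta_B$ are bounded, so $\mathbb E'\langle|\sigma|\rangle_B^2\le C$. Each block is irregular with probability $O(n^{-5})$. By Cauchy–Schwarz, $\mathbb E'\|\sigma-\sigma^\circ\|_1\le Cn^{-2}$. Averaging over the $U_T$ and $z_T$ therefore gives

$$\mathbb E'\nu(\varphi)=\int\varphi\,(\tilde f_1-3a+\mathbb E'\sigma)+O(n^{-2}).\tag{13}$$

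Let $\Theta(y)=e^y-1-y$ and $\omega=a\sum_{S,l}\Theta(r_{S,l}/a)\,e_{S,l}$. Then $a\mathbb E'Z=a+\Pi_wr+\omega$. We also have $\Pi_w\tilde f_1=\tilde f_1$ and $\langle\Pi_wr\rangle_B=\langle r\rangle_B=\mathbb E'\delta_B$. Consequently, on each block $B$,

$$\tilde f_1-3a+\mathbb E'\sigma=\Pi_wf_1+\omega-\langle\omega\rangle_B.$$

By Lemma 2(a), $\int\varphi\,\Pi_wf_1=\int\varphi f_1+O(w^3)$.

It remains to bound the contribution of $\omega$. By Lemma 2(b) and $\int\phi_{S,l}=w^d$, any two coefficients $r_{S,l}$ in the same block differ by at most $Cvh\log n$. On $[-\bar y,\bar y]$ we have $|\Theta'|\le2\bar y$. Since the $e_{S,l}$ form a nonnegative partition of unity,

$$|\omega-\langle\omega\rangle_B|\le C\bar y\,vh\log n\quad\text{on }B.$$

The function $\omega-\langle\omega\rangle_B$ has integral zero on $B$, and $\varphi$ oscillates there by at most $\sqrt d\,v$. Using (12) and $v^2\le Cw^2(h/w)^{2/5}$, its total contribution to (13) is at most

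$$C\bar y\,v^2h\log n\le Cw^3(\log n)^{5/2}(w/h)^{1/10}\le Cw^3.\qquad∎$$

*End of the proof of Theorem 2.* Let $\Omega$ be the event that $\Omega_0$ holds and the construction succeeds. By Lemmas 2 and 4, $\mathbb P(\Omega^c)=O(1/n)$, so $\Omega^c$ contributes $O(1/n)$ to the expectation.

By Jensen's inequality, $\mathcal R_m$ is nonincreasing in $m$ and $m\mathcal R_m$ is nondecreasing. Symmetrization gives

$$\mathbb E\sup_G|\mu^*(G)-\hat P(G)|\le2\mathcal R_{n_0}(\mathcal F)\le2\mathcal R_n(\mathcal F).$$

Let $\bar G$ equal $\mathbb E_1[G(X)\mid X\in T]$ on each tile $T$, and let $P_M$ be the empirical law of $\mathcal X$. By (3), on $\Omega$,

$$\hat P(G)-\mathbb E_1G=\big(P_M(\bar G)-\mathbb E_1G\big)+\frac{\nu(G-\bar G)}{\nu(I)},\qquad\frac12\le\nu(I)\le2.$$

The variable $P_M(\bar G)$ is the conditional expectation of $P_M(G)$ given $M$ and the tiles containing the points. Given $M\in[n/8,n/2]$, Jensen's inequality and symmetrization therefore bound the expected supremum of the first term by $2\mathcal R_M(\mathcal F)\le16\mathcal R_n(\mathcal F)$.

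For the second term, fix $G$ and work on $\Omega_0$. Since $\int(G-\bar G)f_1=0$, Lemma 4(b) gives $|\mathbb E'\nu(G-\bar G)|\le Cw^3$. Apart from a term determined by the pilot, $\nu(G-\bar G)$ equals

$$\sum_T\Big(\alpha_T\,(G-\bar G)(z_T)-3a\int_T\xi\,(G-\bar G)\Big).$$

These $\tau^{-d}$ summands are independent under $\mathbb P'$. Each is bounded by $7\sqrt d\,a\tau^{d+1}$, because $\alpha_T\le4a\tau^d$, $\int_T\xi=\tau^d$ and $|G-\bar G|\le\sqrt d\,\tau$. By Hoeffding's inequality and Lemma 3, the centered sum is sub-Gaussian with variance parameter at most $Ca^2\tau^{d+2}\le Ch^{1/2}/n$.

Take the maximum over a $1/n$-net of $\mathcal F$. On $\Omega$, replacing $G$ by a nearest point of the net changes $\nu(G-\bar G)$ by at most $4/n$. Hence

$$\mathbb E\Big[1_\Omega\sup_G|\nu(G-\bar G)|\Big]\le Cw^3+Ch^{1/4}\sqrt{\frac{1+H_n(\mathcal F)}n}+\frac4n.$$

Since $w^3\le n^{-\gamma}$ and $\gamma\le1/2$, the concentration bound follows.

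The excess risk of $\hat g_{\mathcal G}$ is at most

$$\sup_{G\in\mathcal F}|\mu^*(G)-\mathbb E_1G|+\sup_{G\in\mathcal F}\Big|\frac1{n_0}\sum_iG(X_{0i})-\mathbb E_0G\Big|.$$

The second term has expectation at most $2\mathcal R_n(\mathcal F)$, which proves the excess risk bound. For the classes defining $\Delta_{\rm ERM}$, divide the losses by 4. There are at most four functions, so $\mathcal R_n\le Cn^{-1/2}$ and $H_n\le\log4$. ∎

## D Proof of Theorem 3

We keep the event $\Omega$ from Appendix C. Its complement contributes $O(1/n)$ to the expected excess risk.

**Step 1: isolating the mask.** Let $\rho=K_s*1_I$. Since $K$ is even in each coordinate, $2^{-d}\le\rho\le1$ on $I$. If $x\in I$ is farther than $s$ from every atom $z_T$, then

$$\hat f_1^*(x)-\hat f_0(x)=\rho(x)D(x)-3a\,(K_s*\xi)(x)+\Gamma(x),\tag{14}$$

where $\xi$ is extended by zero outside $I$ and

$$\Gamma=(\hat f_1^*-K_s*\hat P)+(K_s*f_0-\hat f_0)+K_s*(\hat P-\nu)+K_s*(\tilde f_1-f_1)+(K_s*D-\rho D).$$

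We bound the expected $L^1(I)$ norms of these five terms on $\Omega$.

- The first two have integrated variance at most $\|K\|_2^2/(n_0s^d)=Cs^4$, conditionally on $\hat P$ in the case of the first. By Cauchy–Schwarz, each contributes at most $Cs^2$.
- The third has norm at most $|1-\nu(I)|=|1-4M/n|$, whose expectation is at most $2/\sqrt n$.
- The fourth contributes at most $Ch^2$, by Lemma 2.
- The fifth is $O(s^2)$ at distance more than $s$ from $\partial I$. On the remaining layer, whose volume is $O(s)$, it is $O(s)$.

Thus $\mathbb E[1_\Omega\int_I|\Gamma|]\le Ch^2$.

Let $\xi^+(x)=\sup\{\xi(y):y\in I,\ \|y-x\|_2\le s\}$, so that $0\le K_s*\xi\le\rho\,\xi^+$. If (14) holds at $x$ and $\hat g^*(x)\ne g^\star(x)$, then

$$|\Gamma(x)|\ge\tfrac12\rho(x)|D(x)|\qquad\text{or}\qquad0<D(x)\le6a\,\xi^+(x).$$

Points of the first kind contribute at most $2^d\int_I|\Gamma|$ to (1). The points within distance $s$ of an atom have total volume at most $C(s/\tau)^d\le C(h^2+a^2)$, by Lemma 3. Therefore

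$$\mathbb E[R(\hat g^*)-R(g^\star)]\le C(h^2+a^2)+\int_{\{D>0\}}D(x)\,\mathbb P\big(\Omega_0,\ D(x)\le6a\xi^+(x)\big)\,dx.\tag{15}$$

**Step 2: a tail bound.** Fix $x\in I$. Since $s=o(\tau)$, the closed ball of radius $s$ around $x$ meets at most $2^d$ tiles. Let $T$ be one of them, and let $V_T^-$ be the infimum of $V_T$ over its intersection with the ball. This intersection lies in a box of side $2s$, and $U_T$ is uniform. So for every $z\ge p$,

$$\mathbb P'(V_T^-\le z)\le\big(z^{1/d}+2s/\tau\big)^d\le Cz,\tag{16}$$

where we used $(s/\tau)^d\le C(h^2+a^2)\le Cp$.

**Step 3: the blind version.** Let $y>0$ and $z=1/(y\log(1/p))$. The event $\{\xi^+(x)\ge y\}$ is empty if $z<p$. Otherwise it implies $V_T^-\le z$ for one of the tiles above. By (16),

$$\mathbb P'(\xi^+(x)\ge y)\le\frac C{y\log(1/p)}.$$

With $y=D(x)/(6a)$, the integrand in (15) is at most $Ca/\log(1/p)\le Ca/\log n$. By Lemma 3 and the polynomial decay of $a$, we have $h^2+a^2=o(a/\log n)$. This proves the first bound.

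**Step 4: the majority-aware version.** Let $T$ be a tile with center $x_T$ that meets the ball around $x$. Then $\|x-x_T\|_\infty\le h$, so on $\Omega_0$,

$$\big|D(x)-(\tilde f_1-\tilde f_0)(x_T)\big|\le2dh+2h^2\log n\le3dh.$$

If $T$ is safe, then $D(x)>6a$ and $\xi=1$ on $T$. Such a tile cannot cause the event in (15).

If $T$ is not safe, then $D(x)\le6a+6dh$. Such a tile can cause the event only if $V_T^-\le p$, which has conditional probability at most $Ca$ by (16).

The integrand in (15) is thus at most $Ca(a+h)\le C(a^2+h^2)$. This proves the second bound. ∎

## E Proof of Corollary 4

**Lower bounds.** We have $s\le n^{-5/(3(d+4))}$. If $\gamma\le3/d$, then $\gamma(d+4)\le3+2=5$, so $s\le n^{-\gamma/3}$. Theorem 1 then applies with $N\asymp n^{1-d\gamma/3}$. Parts (i) and (ii) give the lower bounds in the first two rows and the statement for $\gamma=3/d$.

If $\gamma>3/d$, then $d\ge7$. Both $nb^{d/3}$ and $ns^d$ are then bounded by a negative power of $n$, and part (iii) applies.

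**Upper bounds.** The second row follows from Theorems 2 and 3. For the third row, resampling the minority points with replacement is blind and satisfies $\Delta_{\rm ERM}\le Cn^{-1/2}$ and $\Delta_{\rm KS}\le1$.

For the first row, note that the pilot $\tilde f_1$ integrates to 1. Sample from it when it is nonnegative, which has probability $1-O(1/n)$, and sample uniformly otherwise. This oversampler is blind.

For a bounded Lipschitz function $G$, the integral $\int G\tilde f_1$ is the empirical mean of the bounded function $\Pi_hG$. Its variance is $O(1/n)$, and its bias is $O(h^3)$ by Lemma 2(a). Hence $\Delta_{\rm ERM}\le C(n^{-1/2}+h^3)\le Cn^{-\gamma}$.

Finally, (14) holds with $\nu=\hat P=\tilde f_1\lambda$, with no mask and no atoms. The same bounds on $\Gamma$ give $\Delta_{\rm KS}\le Ch^2$. ∎
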